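# Distributed Constraint-Coupled Optimization without Convexity: the Penalty Hidden in ADMM-consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Messilem, Carnevale and Carli uses ADMM-consensus to imitate a centralized iteration. We ask whether it can solve problems on which that iteration diverges. It can: when communication is slow, the consensus layer acts as an augmented Lagrangian penalty, whose weight we identify. Under explicit parameter conditions, the algorithm converges linearly whenever the penalized cost is strongly convex, even if the local costs are nonconvex. After rescaling the data, it drives the KKT residual to zero for general smooth costs. Both results allow asynchronous agents and packet losses. The weight is asymptotically sharp on every graph, and losing packets can turn divergence into convergence.

## 1. Introduction

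Many distributed algorithms are obtained from a centralized method by replacing its global quantities with consensus estimates. If consensus is fast, timescale separation shows that the network inherits the behavior of the centralized method [5]. Such an argument says nothing about problems on which the centralized method fails.

Messilem, Carnevale and Carli [11] follow this route for problems with coupling constraints. They give each agent a copy of the multiplier, penalize disagreement with a gain $\kappa$, and estimate two averages by ADMM-consensus [2,4] with parameters $\rho$ and $\beta$. They prove linear convergence for strongly convex costs, a full-rank constraint, small step sizes and an ideal network. Their asynchronous, lossy version is tested numerically.

We study the same updates in the opposite regime, where consensus is slow. On a graph with edge set $\mathcal E$, the energy dissipated by the consensus layer then dominates the squared violation of the global constraint, with weight about $1/(2\kappa\rho|\mathcal E|)$. This gives three results.

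- Theorem 1 proves linear convergence when this penalty makes the cost strongly convex. It needs no rank condition, and its parameter conditions involve no spectral gap.
- Theorem 2 treats arbitrary smooth costs that are bounded below on the feasible set.
- Theorem 3 shows that the weight cannot be exceeded, and that the effect disappears in the regime of [11].

To our knowledge, these are the first convergence guarantees for nonconvex costs with general linear coupling constraints under both asynchrony and packet losses.

*Notation.* We write $\operatorname{col}$ for stacking, $\|x\|_M^2:=x^\top Mx$ and $\mathbf 1:=1_N\otimes I_m$. For differentiable $h$, let $B_h(x,y):=h(x)-h(y)-\nabla h(y)^\top(x-y)$. The letter $C$ denotes positive constants that may change from line to line.

## 2. Problem formulation

Let $N\ge2$ agents communicate over a connected undirected graph. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$. Set $\mathbf d:=\sum_i d_i=2|\mathcal E|$ and $d_{\max}:=\max_i d_i$. The problem is

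$$
\min_{x}\ f(x):=\sum_{i=1}^N f_i(x_i)\qquad\text{subj. to}\qquad \sum_{i=1}^N(A_ix_i-b_i)=0, \tag{1}
$$

where $A_i\in\mathbb R^{m\times n_i}$. Let $A:=[A_1\ \cdots\ A_N]\ne0$, $b:=\sum_ib_i$ and $a:=\max_i\|A_i\|$.

**Assumption 1.** Problem (1) is feasible and each $\nabla f_i$ is $c$-Lipschitz. ∎

Let $\alpha_i^t\in\{0,1\}$ indicate that agent $i$ is active at time $t$. Let $\delta_{ij}^t\in\{0,1\}$ indicate that it processes a packet from $j\in\mathcal N_i$.

**Assumption 2.** The vectors $(\alpha^t,\delta^t)$ are i.i.d. over time, with $p_i:=\mathbb E\alpha_i^t>0$ and $q_{ij}:=\mathbb E\delta_{ij}^t>0$. ∎

Dependence within one time step is arbitrary. We set $p:=\min_ip_i$ and $q:=\max_{i,j}q_{ij}$, the *largest* delivery probability.

**Remark 1.** Tracking methods for (1) and their linear-rate analyses assume convexity [6,14]. The closest nonconvex result is that of Zhang, Ge, Chang and Luo [15], who obtain an $O(1/t)$ squared KKT residual. Their method is synchronous and lossless, and it uses an additional proximal variable and a prescribed initialization. It also relies on a slowly updated consensus multiplier. Ren et al. [12] treat nonconvex equality-constrained problems by singular perturbation, with a growth condition on the feasible set. The asynchronous nonconvex method of [7] concerns a common decision variable with local constraints.

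It is known that the form of a primal-dual update can substitute for augmentation. Alternating the updates shifts the penalty by the dual step size [1, Lemma 3], and deliberately added phase lead removes the need for strict convexity [13]. Here the penalty comes from the consensus protocol already in the algorithm.

## 3. Distributed Algorithm

Agent $i$ stores $x_i$, $\lambda_i\in\mathbb R^m$ and $z_{ij}=\operatorname{col}(z_{ij}^x,z_{ij}^\lambda)\in\mathbb R^{2m}$ for $j\in\mathcal N_i$. All are initialized arbitrarily. The parameters are $\gamma,\kappa,\rho>0$ and $\beta\in(0,1)$.

**Algorithm 1** ([11], agent $i$).

$$
\begin{aligned}
\begin{bmatrix}\hat r_i^t\\ \hat\lambda_i^t\end{bmatrix}&=\frac1{1+\rho d_i}\Big(\begin{bmatrix}A_ix_i^t-b_i\\ \lambda_i^t\end{bmatrix}+\sum_{j\in\mathcal N_i}z_{ij}^t\Big),\\
x_i^{t+1}&=x_i^t-\gamma\alpha_i^t\big(\nabla f_i(x_i^t)+A_i^\top\hat\lambda_i^t\big),\\
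\lambda_i^{t+1}&=\lambda_i^t+\gamma\alpha_i^t\big(\kappa(\hat\lambda_i^t-\lambda_i^t)+\hat r_i^t\big),\\
z_{ij}^{t+1}&=z_{ij}^t+\beta\delta_{ij}^t\big(2\rho\operatorname{col}(\hat r_j^t,\hat\lambda_j^t)-z_{ji}^t-z_{ij}^t\big).
\end{aligned}
$$

This is the robust algorithm of [11], and it is their synchronous algorithm when all indicators equal one. The ascent sign and the offsets $b_i$ follow the derivation in [11], from which the algorithm boxes there differ.

With exact averages and all agents active, $x$ and the mean multiplier $\bar\lambda$ would follow the centralized iteration

$$
x^{t+1}=x^t-\gamma(\nabla f(x^t)+A^\top\bar\lambda^t),\qquad \bar\lambda^{t+1}=\bar\lambda^t+\tfrac\gamma N(Ax^t-b). \tag{2}
$$

Set $\theta:=\kappa\rho$. Given $\eta\ge0$, we call the parameters *$\eta$-admissible* if

$$
\tau:=1-\beta-\eta\theta\mathbf d>0,\qquad \theta\ge2a,\qquad \frac{400\,\beta q}{\tau^2\theta p}\le\gamma\le\frac1{4(c+3\theta d_{\max})}. \tag{3}
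$$

The lower bound on $\gamma$ reverses the usual ordering of the timescales.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f(x)+\frac\eta2\|Ax-b\|^2$ be $\mu$-strongly convex. Suppose that the parameters are $\eta$-admissible and $\kappa\mu>a^2$. Let $x^\star$ be the solution of (1) and $\Lambda^\star$ its set of multipliers. Then there is $\varrho\in(0,1)$ such that, for every initial condition, some $C$ satisfies*

$$
\mathbb E\big[\|x^t-x^\star\|^2+\operatorname{dist}(\lambda^t,\mathbf 1\Lambda^\star)^2\big]\le C\varrho^{\,t}\qquad\text{for all }t.
$$

The proof is given in Section 4.4.

**Remark 2.** Theorem 1 covers every smooth $f$ that is $\mu_0$-strongly convex on each translate of $\ker A$. Indeed, for $k\in\ker A$ and $k'\perp\ker A$,

$$
(\nabla f(x+k+k')-\nabla f(x))^\top(k+k')\ge\mu_0\|k\|^2-2c\|k\|\|k'\|-c\|k'\|^2,
$$

so a large $\eta$ makes the penalized cost strongly convex. If $f$ is also convex, every $\eta>0$ does. Otherwise, replacing $f$ by $\varepsilon f$ preserves the solution and replaces $\eta$ by $\varepsilon\eta$. In either case we can arrange $\eta\le1/(4a\mathbf d)$. Then take $\kappa>a^2/\mu$, $\rho=2a/\kappa$, $\gamma$ at its upper bound, and $\beta$ small.

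**Example.** Minimize $(x_1^2-x_2^2)/2$ subject to $x_1+2x_2=b$. The cost is strongly convex along $\ker A$, so Remark 2 applies, although the dual function is identically $-\infty$. The $3\times3$ iteration matrix of (2) has trace $3$ and no eigenvalue equal to $1$. Its spectral radius therefore exceeds one for every $\gamma>0$. The same holds after any positive rescaling of the cost and the constraint.

## 4. Distributed Algorithm Analysis

Throughout this section, Assumptions 1 and 2 hold and the parameters are $\eta$-admissible. Section 4.2 studies an energy that exposes the penalty. Section 4.3 introduces a second function that controls the remaining terms. Convexity enters only at the end of Section 4.4.

### 4.1 Algorithm Reformulation

Let $D:=\operatorname{blkdiag}(1_{d_i}\otimes I_m)$, $\Delta:=D^\top D$ and $H:=(I+\rho\Delta)^{-1}$. Let $S$ exchange the blocks $ij$ and $ji$. A vector $\varphi$ with $S\varphi=-\varphi$ is a *flow*, and a flow with $D^\top\varphi=0$ is a *circulation*. By connectivity, every vector in $\ker\mathbf 1^\top$ equals $D^\top\varphi$ for some flow $\varphi$.

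A consensus channel with input $w$ and memory $z$ has output and update direction

$$
y(w,z):=H(w+D^\top z),\qquad g(w,z):=2\rho SDy(w,z)-(I+S)z.
$$

**Lemma 1.** *For all $w$ and $z$,*

$$
2z^\top g=4\rho\,y^\top(w-y)-\|g\|^2,\qquad \|\mathbf 1^\top(w-y)\|\le\tfrac12\sqrt{\mathbf d}\,\|g\|. \tag{4}
$$

*If $g=0$, then $y=\bar w:=\frac1N\mathbf 1\mathbf 1^\top w$. Every $w$ admits a $z$ with $g=0$.*

*Proof.* We have $w-y=\rho\Delta y-D^\top z$ and $z+g=S(2\rho Dy-z)$. Taking squared norms in the latter gives the identity in (4). Since $SD\mathbf 1=D\mathbf 1$, we also have $(D\mathbf 1)^\top g=2\cdot\mathbf 1^\top(w-y)$, and $\|D\mathbf 1\|=\sqrt{\mathbf d}$.

Next, $g_{ij}-g_{ji}=2\rho(y_j-y_i)$. Thus $g=0$ forces all $y_i$ to agree, and (4) gives $y=\bar w$. Finally, $g=0$ at $z=\rho D\bar w+\varphi$, where $\varphi$ is a flow with $D^\top\varphi=\bar w-w$. ∎

Let $A_{\rm d}:=\operatorname{blkdiag}(A_i)$ and $r:=\operatorname{col}(A_ix_i-b_i)$. We use the memories

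$$
u:=z^x+\kappa z^\lambda,\qquad v:=z^x.
$$

Let $(y_u,g_u)$ correspond to $(w,z)=(r+\kappa\lambda,u)$, and let $(y_v,g_v)$ correspond to $(r,v)$. From now on $g:=\operatorname{col}(g_u,g_v)$. The primal and dual directions are

$$
\xi:=-\nabla f(x)-\tfrac1\kappa A_{\rm d}^\top(y_u-y_v),\qquad e:=y_u-\kappa\lambda.
$$

With $\omega:=\operatorname{col}(x,\lambda,u,v)$ and $F(\omega):=\operatorname{col}(\xi,e,g)$, Algorithm 1 reads

$$
\omega^{t+1}=\omega^t+\Xi^tF(\omega^t),
$$

where $\Xi^t$ is diagonal with entries $\gamma\alpha_i^t$ and $\beta\delta_{ij}^t$. The drift of a function $V$ is $\mathcal DV(\omega):=\mathbb EV(\omega+\Xi^tF(\omega))-V(\omega)$.

We call the zeros of $F$ *equilibria*. If $g=0$, then $e=\bar r+\kappa(\frac1N\mathbf 1\mathbf 1^\top-I)\lambda$, a sum of two orthogonal terms. Hence the equilibria correspond exactly to the KKT points of (1), with all $\lambda_i$ equal to a multiplier.

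Applying the inequality in (4) to the channel $u$, and using $N\le\mathbf d$, gives

$$
\|Ax-b\|\le\sqrt{\mathbf d}\,\big(\tfrac12\|g\|+\|e\|\big). \tag{5}
$$

This is the source of the penalty: while $e$ is small, an infeasible $x$ keeps the memories moving.

### 4.2 Consensus-Oriented Part Analysis

Fix an equilibrium $\omega^\star$ and denote deviations from it by tildes. With the inverse-probability weights familiar from randomized ADMM [8], define

$$
V:=\sum_i\frac{\|\tilde x_i\|^2+\|\tilde\lambda_i\|^2}{2\gamma p_i}+\sum_{i}\sum_{j\in\mathcal N_i}\frac{\|\tilde u_{ij}\|^2+\|\tilde v_{ij}\|^2}{4\beta\theta q_{ij}}.
$$

Set also

$$
h(x):=f(x)+\frac\eta2\|Ax\|^2-\frac1{2\kappa}\|A_{\rm d}x\|^2.
$$

**Lemma 2.** *For all $\omega$,*

$$
\mathcal DV\le-\tilde x^\top(\nabla h(x)-\nabla h(x^\star))-\frac{\tau}{8\theta}\|g\|^2+\frac2{\tau\theta}(\|\xi\|^2+\|e\|^2).
$$

*Proof.* Expand the squares and apply the identity in (4) to the deviations of both channels:

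$$
\begin{aligned}
\mathcal DV={}&\tilde x^\top\xi+\tilde\lambda^\top e+\tfrac1\kappa\tilde y_u^\top(\tilde r-e)+\tfrac1\kappa\tilde y_v^\top(\tilde r-\tilde y_v)\\
&+\tfrac\gamma2(\|\xi\|^2+\|e\|^2)-\tfrac{1-\beta}{4\theta}\|g\|^2.
\end{aligned}
$$

Since $\tilde y_u=e+\kappa\tilde\lambda$ and $\tilde r=A_{\rm d}\tilde x$, the first line on the right equals

$$
-\tilde x^\top(\nabla f(x)-\nabla f(x^\star))+\tfrac1\kappa\big(\|\tilde r\|^2-\|\tilde r-\tilde y_v\|^2-\|e\|^2\big).
$$

This is at most $-\tilde x^\top(\nabla h(x)-\nabla h(x^\star))+\eta\|A\tilde x\|^2$. By (5) and Young's inequality,

$$
\begin{aligned}
\eta\|A\tilde x\|^2&\le\frac{1-\beta-\tau}\theta\Big[\Big(1+\frac\tau2\Big)\frac{\|g\|^2}4+\Big(1+\frac2\tau\Big)\|e\|^2\Big]\\
&\le\frac{1-\beta-\tau/2}{4\theta}\|g\|^2+\frac{2/\tau-1}{\theta}\|e\|^2.
\end{aligned}
$$

The claim follows because $\gamma/2\le1/\theta$. ∎

### 4.3 Optimization-Oriented Part Analysis

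To control $\xi$ and $e$, we adapt the idea of Brayton and Moser [3] of adding a squared gradient to a mixed potential. With $\pi:=r+D^\top u$, let

$$
\begin{aligned}
U:={}&f(x)+\frac1{2\theta}\|\pi\|^2_{\Delta^{-1}}+\frac1{2\theta}\|\pi-\theta\Delta\lambda\|^2_{H\Delta^{-1}}-\frac1{2\kappa}\|r+D^\top v\|_H^2\\
&+\frac1{4\theta}\big(v^\top(I+S)v-u^\top(I+S)u\big).
\end{aligned}
$$

**Lemma 3.** *The gradient of $U$ is Lipschitz and vanishes at every equilibrium. Moreover,*

$$
\mathcal DU\le-\frac{\gamma p}4(\|\xi\|^2+\|e\|^2)+\frac{4\beta q}\theta\|g\|^2, \tag{6}
$$

$$
U(\omega)-U(\omega^\star)\ge B_h(x,x^\star)-\frac{2\beta q}{\tau}V. \tag{7}
$$

*Proof.* The identities $e=H(\pi-\theta\Delta\lambda)$ and $\pi=\rho\Delta y_u+e$ give

$$
\begin{aligned}
\nabla_xU&=-\xi+\tfrac2\theta A_{\rm d}^\top\Delta^{-1}e,&\qquad \nabla_\lambda U&=-e,\\
\nabla_uU&=\tfrac1{2\theta}Sg_u+\tfrac2\theta D\Delta^{-1}e,&\nabla_vU&=-\tfrac1{2\theta}Sg_v.
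\end{aligned}
$$

This proves the first claim. Let $U_0$ be the quadratic form obtained from $U$ by setting $f=0$ and all $b_i=0$. Then

$$
U(\omega+\omega')-U(\omega)=\nabla U(\omega)^\top\omega'+B_f(x+x',x)+U_0(\omega'). \tag{8}
$$

Take $\omega'=\Xi^tF(\omega)$ and put $\Sigma:=\sum_ip_i(\|\xi_i\|^2+\|e_i\|^2)$. Since $2a\le\theta$ and $\|D\Delta^{-1}\|\le1$,

$$
\mathbb E\,\nabla U^\top\omega'\le-\frac\gamma2\Sigma+\frac{\beta q}{\theta}\Big(\|e\|^2+\frac32\|g\|^2\Big).
$$

For the remainder, use $\|D^\top u'\|_{\Delta^{-1}}\le\|u'\|$, $H\preceq I$ and $0\preceq I+S\preceq2I$:

$$
B_f+U_0(\omega')\le\Big(\frac c2+\frac{5a^2}{2\theta}\Big)\|x'\|^2+\frac{3\theta d_{\max}}2\|\lambda'\|^2+\frac5{2\theta}(\|u'\|^2+\|v'\|^2).
$$

By (3), the first two coefficients are at most $1/(8\gamma)$. The expected remainder is therefore at most $\frac\gamma8\Sigma+\frac{5\beta q}{2\theta}\|g\|^2$. Since $\beta q/\theta\le\gamma p/8$, we obtain (6).

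For (7), apply (8) at $\omega^\star$ with $\omega'=\tilde\omega$. The Cauchy–Schwarz and Young inequalities give

$$
\|\tilde\pi\|^2_{\Delta^{-1}}\ge\frac{\|A\tilde x+(D\mathbf 1)^\top\tilde u\|^2}{\mathbf d}\ge\frac{1-\tau}{\mathbf d}\|A\tilde x\|^2-\Big(\frac1\tau-1\Big)\|\tilde u\|^2
$$

and $\|\tilde r+D^\top\tilde v\|_H^2\le\|\tilde r\|^2+\|\tilde v\|^2/\rho$. As $1-\tau\ge\eta\theta\mathbf d$, it follows that

$$
U(\omega)-U(\omega^\star)\ge B_h(x,x^\star)-\frac{\|\tilde u\|^2+\|\tilde v\|^2}{2\tau\theta}.
$$

Finally, $\|\tilde u\|^2+\|\tilde v\|^2\le4\beta\theta qV$. ∎

### 4.4 Proof of Theorem 1

Let $\nu:=12/(\tau\theta\gamma p)$ and $W:=V+\nu(U-U(\omega^\star))$. By (3), $\nu\beta q\le0.03\,\tau$. Lemmas 2 and 3 then give

$$
\mathcal DW\le-\tilde x^\top(\nabla h(x)-\nabla h(x^\star))-\frac{\tau}{200\,\theta}\|F(\omega)\|^2, \tag{9}
$$

$$
0.9\,V+\nu B_h(x,x^\star)\le W\le C\|\tilde\omega\|^2. \tag{10}
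$$

Suppose that the set $\Omega$ of equilibria is an affine subspace. Then $U$ is constant on $\Omega$, so $\overline W:=\min_{\omega^\star\in\Omega}W$ is attained at the equilibrium nearest to $\omega$ in the norm defined by $V$. With this choice of $\omega^\star$, both (9) and (10) hold for $\overline W$, since minimizing again after a step can only decrease the value.

Under the hypotheses of Theorem 1, $h$ is $(\mu-a^2/\kappa)$-strongly convex, and $x^\star$ is the only stationary point of (1). Hence $\Omega$ is the nonempty zero set of $F$ on $\{x=x^\star\}$, where $F$ is affine. Since $F$ is also Lipschitz,

$$
\operatorname{dist}(\omega,\Omega)\le C(\|x-x^\star\|+\|F(\omega)\|).
$$

By (10), $\overline W$ lies between two positive multiples of $\operatorname{dist}(\omega,\Omega)^2$. Thus (9) gives $\mathcal D\overline W\le-(1-\varrho)\overline W$ for some $\varrho\in(0,1)$, and the theorem follows. ∎

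## 5. General Nonconvex Costs

We now drop convexity along the feasible set as well. The agents run Algorithm 1 on the data $(\varepsilon f_i,sA_i,sb_i)$, which have the same stationary points as (1).

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $A$ have full row rank, and let $f$ have a finite infimum $f^\star$ on the feasible set. Suppose that*

$$
\tau:=1-\beta-\frac{2\rho\mathbf d\,a^2}{p\,\sigma_{\min}(A)^2}>0,\qquad\frac{400\,\beta q}{\tau^2\theta p}\le\gamma\le\frac1{12\,\theta d_{\max}}. \tag{11}
$$

*For every sufficiently small $s>0$ there is $\bar\varepsilon>0$ such that, for all $\varepsilon\in(0,\bar\varepsilon)$, all initial conditions and all $i$,*

$$
\sum_{t\ge0}\mathbb E\Big[\|Ax^t-b\|^2+\big\|\nabla f(x^t)+\tfrac s\varepsilon A^\top\lambda_i^t\big\|^2\Big]<\infty.
$$

*If $f$ restricted to the feasible set satisfies the Polyak–Łojasiewicz inequality, the summands decay geometrically.*

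In particular, the KKT residual tends to zero almost surely, and the smallest of the first $t$ summands is $o(1/t)$. Condition (11) can always be met by taking $\rho$ and $\beta$ small.

The proof starts from the problem with zero cost. Let $F_s$ be the linear map $F$ for the data $(0,sA_i,0)$, and let $\mathcal K_s:=\ker F_s$.

**Lemma 4.** *Under the hypotheses of Theorem 2, for every sufficiently small $s>0$ there are $c_1>0$ and a positive semidefinite quadratic form $W_0$ with kernel $\mathcal K_s$ such that*

$$
\mathbb EW_0(\omega+\Xi^tF_s\omega)\le W_0(\omega)-2c_1\operatorname{dist}(\omega,\mathcal K_s)^2\qquad\text{for all }\omega.
$$

The lemma is proved in Appendix A. Both proofs use the following objects. Let $P:=\operatorname{diag}(p_iI_{n_i})$ and $Q:=\operatorname{diag}(q_{ij}I_m)$. For $k\in\ker A$, let $\varphi_k$ minimize $\|\varphi\|_{Q^{-1}}$ among the flows with $D^\top\varphi=A_{\rm d}k$. It is linear in $k$ and is $Q^{-1}$-orthogonal to all circulations.

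*Proof of Theorem 2.* Fix $s$ as in Lemma 4 and absorb it into $A_i$ and $b_i$. Translate the state by an equilibrium of the zero-cost problem, which has $\lambda=0$, and translate $f$ accordingly. The feasible set becomes $\ker A$, and

$$
F(\omega)=F_s\omega-\varepsilon\operatorname{col}(\nabla f(x),0,0,0).
$$

Constants below do not depend on $\varepsilon\le1$.

*Step 1: a feasible point that follows the gradient.* Define a linear map $\Theta$ with values in $\ker A$ by

$$
k^\top P^{-1}\Theta\omega=k^\top P^{-1}x-\frac{\gamma}{2\beta\rho}\varphi_k^\top Q^{-1}z^\lambda\qquad\text{for all }k\in\ker A.
$$

On $\mathcal K_s$ we have $x\in\ker A$ and, by full row rank, $\lambda=\hat\lambda=0$. There $z^\lambda$ is a circulation, so $\Theta\omega=x$.

Since $\varphi_k^\top g(\lambda,z^\lambda)=-2\rho\,k^\top A_{\rm d}^\top\hat\lambda$, the multiplier terms cancel in the drift of $\Theta\omega$. If the columns of $Z$ are an orthonormal basis of $\ker A$, we get

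$$
\mathcal D(\Theta\omega)=-\gamma\varepsilon Z\Gamma Z^\top\nabla f(x),\qquad\Gamma:=(Z^\top P^{-1}Z)^{-1}\succeq pI. \tag{12}
$$

Let $\ell(\cdot):=-\varepsilon(AA^\top)^{-1}A\nabla f(\cdot)$ and $J\ell:=\operatorname{col}(0,\mathbf 1\ell,\theta D\mathbf 1\ell,0)$. Direct substitution gives $F_sJ\ell=\operatorname{col}(-A^\top\ell,0,0,0)$. The map $\ell(\cdot)$ is $C\varepsilon$-Lipschitz. For small $\varepsilon$, the contraction principle therefore defines a unique $\bar x\in\ker A$, $C$-Lipschitz in $\omega$, through

$$
\bar x=\Theta\psi,\qquad\psi:=\omega-J\ell(\bar x).
$$

*Step 2: descent.* Put $R:=\operatorname{dist}(\psi,\mathcal K_s)$ and $G:=\varepsilon Z^\top\nabla f(\bar x)$. Then $\varepsilon\nabla f(\bar x)+A^\top\ell(\bar x)=ZG$. The vectors $x-\bar x$ and $\lambda_i-\ell(\bar x)$ are linear functions of $\psi$ that vanish on $\mathcal K_s$. Hence

$$
\|x-\bar x\|+\|\lambda_i-\ell(\bar x)\|\le CR,\qquad\|F(\omega)-F_s\psi\|\le C(\|G\|+\varepsilon R). \tag{13}
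$$

In one step, $\omega$ and $\bar x$ thus move by at most $C(R+\|G\|)$, and $\ell(\bar x)$ moves by at most $C\varepsilon(R+\|G\|)$. So the next value of $\psi$ lies within $C(\|G\|+\varepsilon R)$ of $\psi+\Xi^tF_s\psi$. For small $\varepsilon$, Lemma 4 and Young's inequality give a constant $C_1>0$ with

$$
\mathcal D\big(W_0(\psi)\big)\le-c_1R^2+C_1\|G\|^2.
$$

By (12) and (13), $\mathcal D\bar x$ lies within $C\varepsilon(R+\|G\|)$ of $-\gamma Z\Gamma G$. The increments of $\bar x$ belong to $\ker A$, so smoothness of $f$ yields

$$
\mathcal D\big(\varepsilon f(\bar x)\big)\le-\gamma p\|G\|^2+C\varepsilon(R^2+\|G\|^2).
$$

For small $\varepsilon$, the nonnegative function

$$
\Phi:=\varepsilon(f(\bar x)-f^\star)+\frac{\gamma p}{2C_1}W_0(\psi)
$$

therefore satisfies $\mathcal D\Phi\le-(R^2+\|G\|^2)/C$. By (13), both $\|Ax\|$ and $\|\varepsilon\nabla f(x)+A^\top\lambda_i\|$ are at most $C(R+\|G\|)$. Summing over time and undoing the scaling proves the first claim.

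The Polyak–Łojasiewicz inequality reads $f(\bar x)-f^\star\le C\|Z^\top\nabla f(\bar x)\|^2$. For fixed $\varepsilon$, it bounds $\Phi$ by a multiple of $R^2+\|G\|^2$, so $\mathbb E\Phi$ decays geometrically. Since $R^2+\|G\|^2\le-C\,\mathcal D\Phi\le C\Phi$, so do the summands. ∎

## 6. Sharpness and the Effect of Packet Losses

Suppose that $p_i=p$ and $q_{ij}=q$ for all agents and links. For arbitrary parameters, define

$$
T:=\frac{\rho\mathbf d}{2N\beta q},\qquad
\eta_\star:=\frac{\gamma p}{N(1+\gamma p\kappa T)^2}\Big[\gamma p\kappa T\Big(\frac1{2\beta q}-1-T\Big)-1-2T\Big].
$$

**Theorem 3.** *Let Assumption 2 hold with these probabilities, and let $f$ be quadratic with Hessian $M$. Let $k$ be a unit eigenvector of $A^\top A$ for a simple positive eigenvalue, and suppose that*

$$
k^\top(M+\eta_\star A^\top A)k<0.
$$

*Then, for all sufficiently small $s>0$, Algorithm 1 on the data $(s^2f_i,sA_i,sb_i)$ has an initial condition for which $\mathbb Ex^t$ is unbounded.*

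The proof is in Appendix B. We apply the theorem, on any connected graph, to scalar variables with

$$
A=[1\ \ 0\ \cdots\ 0],\qquad f_1=-\frac{\eta'}2x_1^2,\qquad f_i=\frac{\eta-\eta'}2x_i^2\quad(i\ge2). \tag{14}
$$

If $\eta'<\eta-1/\kappa$, the scaled problem meets the convexity hypothesis of Theorem 1 with $\mu=s^2(\eta-\eta')$ and $\kappa\mu>a^2$. Its constants $a$ and $c$ tend to zero with $s$. If $\eta'>\eta_\star$, the algorithm diverges on it for small $s$.

*The weight is asymptotically sharp.* Dropping the negative terms in the definition of $\eta_\star$ shows that $\eta_\star<1/(\theta\mathbf d)$. If $\eta\theta\mathbf d\ge1+\rho\mathbf d$, we can therefore choose $\eta'\in(\eta_\star,\eta-1/\kappa)$, whatever $\gamma$ and $\beta$ are. So the bound $1-\beta$ on $\eta\theta\mathbf d$ in Theorem 1 cannot be raised beyond $1+\rho\mathbf d$. These two values meet as $\beta,\rho\to0$ with $\theta$ fixed.

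*A lower bound on the step size is necessary.* If $\gamma p\kappa\le4\beta q$, then $\eta_\star<0$. In this regime, which contains the limit $\gamma\to0$ of [11], the algorithm already fails on the convex case $\eta'=0$.

*Losses can stabilize.* Take the classical relaxation $\beta=1/2$, with $p=1$, $\rho\mathbf d<1/2$ and $\gamma<1/(12\theta d_{\max})$. In (14), let $\eta'=0$ and $\eta\in(1/\kappa,1/(2\theta\mathbf d))$, and fix a small $s$. On an ideal network $q=1$, so $\eta_\star<0$ and the algorithm diverges. With the same data and parameters, Theorem 1 gives linear convergence whenever $0<q\le\tau^2\gamma\theta/200$.

## 7. Conclusions

Slow ADMM-consensus supplies a penalty of weight about $1/(\kappa\rho\mathbf d)$ on the coupling constraint. As a result, the algorithm of [11] solves nonconvex problems on which its centralized model diverges, and it does so over asynchronous and lossy networks. We have not optimized the constant $400$ or quantified the rates. The scalings in Theorem 2 are not explicit, and they depend on global data.

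## Appendix A. Proof of Lemma 4

Here $C$ does not depend on $s\le\min\{1,\theta/(2a)\}$. Let $\eta:=2a^2/(\kappa p\,\sigma_{\min}(A)^2)$. By (11), the parameters are $\eta$-admissible for the data $(0,sA_i,0)$. Hence (9) and (10) hold with

$$
h(x)=\frac{s^2}{2}\Big(\eta\|Ax\|^2-\frac1\kappa\|A_{\rm d}x\|^2\Big).
$$

Let $\omega^\star$ be the projection of $\omega$ onto $\mathcal K_s$ in the inner product of $V$, and set $W_0:=\overline W$. This is a quadratic form that depends only on $\tilde\omega$. For every $k\in\ker A$, substitution shows that

$$
\omega_k:=\operatorname{col}(k,0,-s\varphi_k,-s\varphi_k)\in\mathcal K_s.
$$

*The loss of convexity is $O(s^4)$.* Write $\tilde x=k+k'$ with $k\in\ker A$ and $k'\in\operatorname{range}(PA^\top)$. Since $\tilde\omega$ is orthogonal to $\omega_k$,

$$
\|k\|^2_{P^{-1}}=k^\top P^{-1}\tilde x\le Cs\|k\|\|\tilde\omega\|.
$$

Moreover,

$$
\|k'\|^2\le\|k'\|^2_{P^{-1}}=\|A\tilde x\|^2_{(APA^\top)^{-1}}\le\frac{\|A\tilde x\|^2}{p\,\sigma_{\min}(A)^2}.
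$$

Thus $\|A_{\rm d}\tilde x\|^2\le2a^2(\|k'\|^2+\|k\|^2)\le\kappa\eta\|A\tilde x\|^2+Cs^2\|\tilde\omega\|^2$, that is,

$$
h(\tilde x)\ge-Cs^4\|\tilde\omega\|^2. \tag{15}
$$

*The dissipation is at least of order $s^2$.* We claim that

$$
s\operatorname{dist}(\omega,\mathcal K_s)\le C\|F_s\omega\|. \tag{16}
$$

Subtracting some $\omega_k$, we may assume $x\perp\ker A$. Then (5) gives $s\|x\|\le C\|F_s\omega\|$. The vector $\omega':=\operatorname{col}(0,\lambda,u,v)$ therefore satisfies

$$
\|F_s\omega'\|\le\|F_s\omega\|+Cs\|x\|\le C\|F_s\omega\|.
$$

On the subspace $\{x=0\}$, the maps $F_s$ and $F_1$ differ only by a factor $s$ in their first block, so they have the same kernel there. Hence

$$
\operatorname{dist}(\omega',\mathcal K_s)\le C\|F_1\omega'\|\le C\|F_s\omega'\|/s,
$$

which proves (16).

Substituting (15) and (16) into (9) and (10) gives

$$
\mathcal DW_0\le(Cs^4-s^2/C)\|\tilde\omega\|^2,\qquad W_0\ge(1/C-Cs^4)\|\tilde\omega\|^2.
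$$

The lemma follows for small $s$. ∎

## Appendix B. Proof of Theorem 3

The mean state follows the ideal algorithm with $\gamma p$ and $\beta q$ in place of $\gamma$ and $\beta$. We may therefore take $p=q=1$. It suffices to find a solution of the homogeneous recursion proportional to $(1+\zeta)^t$, with $x\ne0$ and $|1+\zeta|>1$.

Let $L_\pm:=D^\top(I\pm S)D$ and $\sigma:=\zeta/(\zeta+2\beta)$. For one consensus channel, solving $\zeta z=\beta g(w,z)$ on the two eigenspaces of $S$ gives

$$
z=\beta\rho\Big(\frac{I+S}{\zeta+2\beta}-\frac{I-S}{\zeta}\Big)Dy,\qquad w=(I+K)y,\qquad K:=\frac{\rho}{2\sigma}(L_-+\sigma^2L_+).
$$

The multiplier update then becomes $sA_{\rm d}x=Y\hat\lambda$, where

$$
Y:=(I+K)\Big(\frac\zeta\gamma(I+K)+\kappa K\Big).
$$

Up to the factor $\otimes I_m$, the matrix $L_-$ is the graph Laplacian, whose zero eigenvalue is simple. A simple eigenvalue and its spectral projection depend analytically on the matrix [9, Ch. II]. As $\zeta\to0$, the matrix $K$ therefore has the eigenvalue

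$$
\frac{\rho\mathbf d}N\sigma+O(\sigma^3)=T\zeta\Big(1-\frac\zeta{2\beta}\Big)+O(\zeta^3),
$$

with projection $\frac1N\mathbf 1\mathbf 1^\top+O(\zeta^2)$. On the complementary invariant subspace, $K^{-1}=O(\zeta)$ and hence $Y^{-1}=O(\zeta^2)$. Expanding gives

$$
Y^{-1}=\Big(\frac{y_{-1}}\zeta+y_0\Big)\mathbf 1\mathbf 1^\top+O(\zeta),
$$

with an analytic remainder, where

$$
y_{-1}=\frac{\gamma}{N(1+\gamma\kappa T)},\qquad y_0=-y_{-1}\Big(T+\frac{T-\gamma\kappa T/(2\beta)}{1+\gamma\kappa T}\Big).
$$

Note that $y_0-y_{-1}=\eta_\star$.

The primal update reads $(\frac\zeta\gamma I+s^2M+s^2A_{\rm d}^\top Y^{-1}A_{\rm d})x=0$. Put $\zeta=s\phi$ and multiply by $\gamma\phi/s$:

$$
\big[\phi^2I+\gamma y_{-1}A^\top A+s\gamma\phi(M+y_0A^\top A)+O(s^2)\big]x=0.
$$

Let $\varsigma:=\|Ak\|^2$. Since this eigenvalue of $A^\top A$ is simple, the bracket has an analytic eigenvalue

$$
\phi^2+\gamma y_{-1}\varsigma+s\gamma\phi(k^\top Mk+y_0\varsigma)+O(s^2).
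$$

By the implicit function theorem [10], it vanishes at

$$
\phi=\mathrm i\sqrt{\gamma y_{-1}\varsigma}-\frac{s\gamma}2(k^\top Mk+y_0\varsigma)+O(s^2).
$$

Consequently,

$$
|1+\zeta|^2=1-s^2\gamma\,(k^\top Mk+\eta_\star\varsigma)+O(s^3),
$$

which exceeds one for small $s$. ∎
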